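# Strong duality with finitely many multipliers: near convexity of finite order and Ramsey numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a set or a function nearly convex of order $m$ if, for one fixed weight, the convexity condition holds for at least one pair among any $m+1$ points. For this notion we prove a separation theorem with $m$ hyperplanes and a minimax theorem with $m$ strategies. We then consider a cone-constrained problem whose objective and constraint functions have orders $r$ and $s$ with a common weight, and attach to it Lagrange, Fenchel and Fenchel-Lagrange duals with several multipliers. In each dual, $R(r+1,s+1)-1$ multipliers achieve as much as any finite number of them, where $R$ is the Ramsey number. They close all three duality gaps when the epigraphs are closed, the ground set is compact and the objective is bounded below. For the Lagrange dual, with extended-real-valued objectives allowed, this number is exact for all orders and all weights. For closed data and weight $1/2$, all three duals can require exponentially many multipliers in $r=s$.

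**Key Words.** Nearly convex set, nearly convex function, strong duality, minimax theorem, Ramsey number.

## 1. Introduction

In Ref. 1 Boţ, Kassay and Wanka studied a cone-constrained problem (P) together with its Lagrange, Fenchel and Fenchel-Lagrange duals. They showed that, under regularity conditions, the four optimal values agree when the data are *nearly convex* in the sense of Green and Gustin (Ref. 2) and Aleman (Ref. 3). This means that the convexity condition is required for a single weight $\alpha\in(0,1)$. (The same name is also used for sets lying between a convex set and its closure, as in Ref. 4.) The condition must still hold for *every pair of points*. Hence a closed nearly convex set is convex, and the theory does not reach problems with an integer variable or a disjunction.

For such problems one multiplier is in general not enough. A norm penalty closes the gap under a calmness condition (Burke, Ref. 5), but a norm is a maximum over infinitely many multipliers. Duals with finitely many aggregated constraints were studied by Müller et al. (Ref. 6). For convex problems with $d$ integer variables, Baes, Oertel and Weismantel (Ref. 7) showed that $2^d$ multipliers suffice, in line with the lattice theorems of Doignon and Lovász (Refs. 8–9). For other ground sets, optimality certificates and separating polyhedra have been bounded in terms of the Helly number (Refs. 10–11), which depends on the dimension even for convex sets.

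Here we ask how much duality survives if convexity is required only for *some* pairs. We say that the data have *order* $m$ if among any $m+1$ points there is one pair satisfying the convexity condition with weight $\alpha$. Order 1 is near convexity. The results are as follows.

(a) A set of order $m$ can be separated from a disjoint open convex set by $m$ hyperplanes, in every finite dimension (Theorem 3.1). This gives a minimax theorem with $m$ strategies (Theorem 3.2).

(b) Let the objective and the constraint function have orders $r$ and $s$ with the same weight, and put $N=R(r+1,s+1)-1$. Without any constraint qualification, the value of each of the three duals stops increasing at $N$ multipliers (Theorem 3.3). If the epigraphs are closed, the ground set is compact and the objective is bounded below, all three values equal $v(P)$ (Theorem 3.4).

(c) For the Lagrange dual, $N$ cannot be lowered, whatever $r$, $s$ and $\alpha$ are (Theorem 4.1). For $r=s=1,2,3$ the exact numbers of multipliers are therefore $1$, $5$ and $17$. In general the extremal examples use an objective with a nonclosed effective domain.

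(d) For $\alpha=1/2$ and large $r=s$, each of the three duals may need $2^{r/5}$ multipliers, even for closed data that are finite on a polytope (Theorem 4.2). The bound in (b) is less than $4^r$.

Conditions of this type have appeared before. With whole segments in place of one weight, they go back to Valentine (Ref. 12) and have been studied in connection with covering a set by convex sets (Refs. 13–14). For midpoints, the condition underlies the obstruction to mixed-integer representability of Lubin, Vielma and Zadik (Ref. 15). Our theorems do not follow by splitting the problem into convex pieces, since the number of pieces needed is unbounded already for order 2 (Example 3.2).

Section 2 introduces the dual problems. Section 3 proves the separation, minimax and duality theorems, and Section 4 the lower bounds.

## 2. The constrained optimization problem and its $m$-fold duals

**2.1. Problem formulation.** We are given a set $X\subseteq\mathbb R^n$, a closed convex cone $C\subseteq\mathbb R^k$ with dual cone $C^*$, and functions $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and $g:\mathbb R^n\to\mathbb R^k$. We write $u\le_C u'$ if $u'-u\in C$. The primal problem is

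$$(P)\qquad \inf_{x\in G}f(x),\qquad G=\{x\in X: g(x)\le_C0\}.$$

Throughout, $G\cap \operatorname{dom}f\neq\emptyset$. Unlike Ref. 1, we do not require $\operatorname{dom} f=X$.

Optimal values are denoted by $v(\cdot)$ and the Euclidean norm by $|\cdot|$. The unit simplex of $\mathbb R^N$ is $\Delta_N$, its vertices are $e_1,\dots,e_N$, and $\mathbf 1=(1,\dots,1)^T$.

**2.2. The dual problems.** For an integer $m\ge1$ we define the following problems, in which the suprema run over $p_1,\dots,p_m\in\mathbb R^n$ and $q_1,\dots,q_m\in C^*$:

$$(D_L^m)\qquad \sup\ \inf_{x\in X}\Big[f(x)+\max_{j\le m}q_j^Tg(x)\Big],$$

$$(D_F^m)\qquad \sup\ \inf_{x\in G,\ y\in\mathbb R^n}\Big[f(y)+\max_{j\le m}p_j^T(x-y)\Big],$$

$$(D_{FL}^m)\qquad \sup\ \inf_{x\in X,\ y\in\mathbb R^n}\Big[f(y)+\max_{j\le m}\big(p_j^T(x-y)+q_j^Tg(x)\big)\Big].$$

For $m=1$ the infimum over $y$ produces the term $-f^*(p_1)$, and we recover the three duals of Ref. 1. Since multipliers may be repeated, each value is nondecreasing in $m$.

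**Proposition 2.1.** For every $m$,

$$v(D^m_{FL})\le v(D_L^m)\le v(P),\qquad v(D^m_{FL})\le v(D_F^m)\le v(P).$$

**Proof.** Restrict the infima to $y=x$, to $x\in G$, or to both, and use that $q_j^Tg(x)\le0$ on $G$. $\square$

**2.3. Penalty values.** For $\kappa\ge0$ put

$$\pi_L(\kappa)=\inf_{x\in X}\big[f(x)+\kappa\operatorname{dist}(g(x),-C)\big],\qquad \pi_F(\kappa)=\inf_{x\in G,\,y}\big[f(y)+\kappa|x-y|\big],$$

$$\pi_{FL}(\kappa)=\inf_{x\in X,\,y}\big[f(y)+\kappa|x-y|+\kappa\operatorname{dist}(g(x),-C)\big].$$

These numbers are nondecreasing in $\kappa$ and at most $v(P)$. Recall that

$$\max\{q^Tu: q\in C^*,\ |q|\le\kappa\}=\kappa\operatorname{dist}(u,-C). \tag{1}$$

Consequently, multipliers of norm at most $\kappa$, however many, give a dual objective value no greater than the corresponding penalty value.

## 3. Strong duality for nearly convex problems of finite order

**3.1. Sets and functions of finite order.** A weight $\alpha\in(0,1)$ is fixed from now on.

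**Definition 3.1.** Two points $x,y$ of a set $S\subseteq\mathbb R^d$ are *linked in* $S$ if both $\alpha x+(1-\alpha)y$ and $(1-\alpha)x+\alpha y$ belong to $S$. The set $S$ is *nearly convex of order* $m$, or briefly *has order* $m$, if every list of $m+1$ points of $S$ contains two linked entries.

A set of order $m$ also has every larger order. Intersections and products with convex sets preserve order $m$.

**Definition 3.2.** The function $f$ has order $m$ if $\operatorname{epi}f$ has order $m$. The function $g$ has order $m$ on $X$ if the set

$$\operatorname{epi}_C(g;X)=\{(x,u): x\in X,\ g(x)\le_Cu\}$$

has order $m$.

We call $x,y\in\operatorname{dom}f$ *linked for* $f$ if

$$f(\beta x+(1-\beta)y)\le\beta f(x)+(1-\beta)f(y)\quad\text{for }\beta=\alpha\text{ and }\beta=1-\alpha.$$

Points of $X$ are *linked for* $g$ if both combinations lie in $X$ and the same inequalities hold for $g$ with $\le_C$. A function has order $m$ exactly when any $m+1$ points of its domain include two that are linked for it.

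**Remark 3.1.** By the Motzkin–Straus theorem (Ref. 16), $S$ has order $m$ if and only if two independent samples from any finitely supported distribution on $S$ are linked with probability at least $1/m$.

**Example 3.1.** A union of $m$ nearly convex sets with weight $\alpha$ has order $m$. The minimum of $m$ convex functions has order $m$. For $\alpha=1/2$, the set $\mathbb Z^d\times\mathbb R^{d'}$ has order $2^d$, because points whose integer parts agree modulo 2 are linked.

**Example 3.2.** Let $\alpha=1/2$, let $\Gamma$ be a graph on $\{1,\dots,N\}$, and put

$$S_\Gamma=\{x\in\Delta_N:\ \min(x_i,x_j)\le2/5\ \text{ for every edge }ij\}.$$

Suppose that $x,y\in S_\Gamma$ are not linked. Then $x_i+y_i>4/5$ and $x_j+y_j>4/5$ for some edge $ij$. We may assume $x_j\le2/5$. This gives in turn $y_j>2/5$, $y_i\le2/5$ and $x_i>2/5$. Moreover $x_i+x_j>3/5$, so $i$ is the only index at which $x$ exceeds $2/5$. Likewise, $j$ is the only such index for $y$. Pairwise unlinked points therefore determine a clique, and the order of $S_\Gamma$ is at most the clique number of $\Gamma$.

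On the other hand, a nearly convex set has convex closure (Ref. 3). A nearly convex subset of $S_\Gamma$ therefore cannot contain $e_i$ and $e_j$ for an edge $ij$, so covering $S_\Gamma$ takes at least as many such sets as the chromatic number of $\Gamma$. Triangle-free graphs of large chromatic number (Ref. 17) thus give compact sets of order 2 that need arbitrarily many pieces.

**3.2. A separation theorem.** We cut $S$ successively by tangent hyperplanes of a strongly convex function, in the spirit of the certificates of Refs. 7 and 10. As $S$ need not be closed or discrete, the successive minimizers may lie outside the remaining set, and we must first show that they are distinct.

**Lemma 3.1.** Let $S\subseteq\mathbb R^d$ have order $m$. Let $\varphi:\mathbb R^d\to\mathbb R$ be differentiable and satisfy, for some constants $0<c\le L$ and all $x,y$,

$$c|y-x|^2\le\varphi(y)-\varphi(x)-\nabla\varphi(x)^T(y-x)\le L|y-x|^2. \tag{2}$$

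Put $S_1=S$. As long as $S_j\ne\emptyset$, let $x_j$ minimize $\varphi$ on $\operatorname{cl}S_j$, and set

$$\ell_j(y)=\nabla\varphi(x_j)^T(y-x_j),\qquad S_{j+1}=\{y\in S_j:\ell_j(y)<0\}.$$

Then $S_{j+1}=\emptyset$ for some $j\le m$.

**Proof.** The minimizers exist because $\varphi$ is coercive. Every $S_j$ has order $m$, and $\varphi(x_1)\le\varphi(x_2)\le\cdots$.

*Step 1. We show that $x_j\notin\operatorname{cl}S_{j+1}$.* Write $x=x_j$, $\ell=\ell_j$ and $T=S_{j+1}$, and suppose that $x\in\operatorname{cl}T$. For $y\in T$ we have $\varphi(y)\ge\varphi(x)$, so (2) gives

$$0<\rho(y):=\frac{-\ell(y)}{|y-x|^2}\le L.$$

Choose $\eta>0$ such that $\gamma:=(\alpha+\eta)^2/\alpha<1$. In particular $\alpha+\eta<1$.

Starting from $\delta_0=1$, we define $\rho_i$, $y_i$ and $\delta_{i+1}$ for $i=0,\dots,m$. Let

$$\rho_i=\sup\{\rho(y):y\in T,\ |y-x|<\delta_i\}\in(0,L].$$

Pick $y_i\in T$ with $|y_i-x|<\delta_i$ and $\rho(y_i)>\gamma\rho_i$, and put $\delta_{i+1}=\eta|y_i-x|$.

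Some $y_i$ and $y_l$ with $i<l$ are linked in $T$, so $z=\alpha y_i+(1-\alpha)y_l\in T$. This point satisfies

$$|z-x|\le(\alpha+\eta)|y_i-x|<\delta_i,\qquad -\ell(z)\ge-\alpha\,\ell(y_i).$$

Hence $\rho(z)\ge\rho(y_i)/\gamma>\rho_i$, contrary to the definition of $\rho_i$.

*Step 2. We show that the process stops.* Suppose that $x_1,\dots,x_{m+1}$ are all defined. By Step 1 they are distinct. For $i<l$, inequality (2) and strict convexity give

$$\ell_l(x_i)<0,\qquad \varphi\big(\alpha x_l+(1-\alpha)x_i\big)<\varphi(x_l).$$

By continuity, there is $\delta>0$ such that any points $y_i$ with $|y_i-x_i|<\delta$ satisfy

$$\ell_l(y_i)<0,\qquad \varphi\big(\alpha y_l+(1-\alpha)y_i\big)<\varphi(x_l)\qquad(i<l). \tag{3}$$

We choose such points $y_i\in S_i$ in the order $i=m+1,m,\dots,1$. When $y_i$ is to be chosen, the points $y_l$ with $l>i$ are fixed and satisfy $\ell_i(y_l)<0$. Since $\ell_i(x_i)=0$, we can take $y_i$ so close to $x_i$ that

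$$\ell_i\big(\alpha y_l+(1-\alpha)y_i\big)<0\qquad\text{for all }l>i. \tag{4}$$

Some $y_i$ and $y_l$ with $i<l$ are linked in $S$, so $z=\alpha y_l+(1-\alpha)y_i\in S$. We claim that $\ell_j(z)<0$ for every $j<l$. For $j=i$ this is (4). For $j\neq i$ we have $\ell_j(y_l)<0$ because $y_l\in S_l$. We also have $\ell_j(y_i)<0$, because $y_i\in S_i$ if $j<i$, and by (3) if $j>i$. This proves the claim.

Thus $z\in S_l$. But $\varphi(z)<\varphi(x_l)$ by (3), which contradicts the choice of $x_l$. $\square$

**Theorem 3.1.** Let $S\subseteq\mathbb R^d$ have order $m$, and let $K$ be a nonempty open convex set disjoint from $S$. Then there are affine functions $\ell_1,\dots,\ell_m$ such that

$$\max_{j\le m}\ell_j<0\ \text{ on }K,\qquad \max_{j\le m}\ell_j\ge0\ \text{ on }S. \tag{5}$$

**Proof.** We may assume $S\ne\emptyset$. Let $K'\subseteq K$ be nonempty, compact and convex, so that $\delta=\operatorname{dist}(K',S)>0$. Choose $c>0$ with $c|y|^2<\delta^2$ on $K'$, and put

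$$\varphi(y)=\operatorname{dist}(y,K')^2+c|y|^2.$$

The first term is convex and has a 2-Lipschitz gradient, so (2) holds with $L=1+c$.

Lemma 3.1 provides at most $m$ affine functions whose maximum is nonnegative on $S$. We repeat one of them if necessary to obtain exactly $m$. For $y\in K'$ we have $\ell_j(y)\le\varphi(y)-\varphi(x_j)<0$, since $\varphi(x_j)\ge\delta^2$. So (5) holds with $K'$ in place of $K$.

Now let $K'$ run through an increasing sequence with union $K$. Normalize the coefficient vector of each $\ell_j$, including its constant term, to length one, and pass to a convergent subsequence. The limit functions are not identically zero, they are nonpositive on $K$, and their maximum is nonnegative on $S$. As $K$ is open, each of them is negative on $K$. $\square$

**3.3. A minimax theorem.** In the next result the set $Z$ carries no structure. For $m=1$ and $\alpha=1/2$ it is a special case of König's minimax theorem (Ref. 18).

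**Theorem 3.2.** Let $Z$ be a nonempty set and $Y$ a nonempty compact convex subset of a Hausdorff topological vector space. Let $h:Z\times Y\to\mathbb R$ be concave and upper semicontinuous in its second argument. Suppose that every list of $m+1$ points of $Z$ has two entries $z',z''$ with the following property: for each $\beta\in\{\alpha,1-\alpha\}$ there is $z\in Z$ such that

$$h(z,\cdot)\le\beta h(z',\cdot)+(1-\beta)h(z'',\cdot)\quad\text{on }Y. \tag{6}$$

Then

$$\inf_{z\in Z}\max_{y\in Y}h(z,y)=\max_{y_1,\dots,y_m\in Y}\ \inf_{z\in Z}\ \max_{j\le m}h(z,y_j).$$

**Proof.** Let $\mu$ be the left-hand side. No choice of $y_1,\dots,y_m$ gives more than $\mu$, so we may assume that $\mu$ is finite. For $z\in Z$ and $\varepsilon>0$, the set

$$\{(y_1,\dots,y_m):\ \max_jh(z,y_j)\ge\mu-\varepsilon\}$$

is closed in the compact space $Y^m$. It suffices to show that these sets have the finite intersection property.

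Fix $z_1,\dots,z_d\in Z$ and $\varepsilon>0$. For $w\in\Delta_d$ put

$$h_w=\sum_iw_ih(z_i,\cdot),\qquad H(w)=\max_Yh_w.$$

The function $H$ is finite, convex and lower semicontinuous. It is also upper semicontinuous. Indeed, given $w$ and $\eta\in(0,1)$, every $w'\in\Delta_d$ close enough to $w$ has the form $(1-\eta)w+\eta w''$ with $w''\in\Delta_d$. Hence $H(w')\le(1-\eta)H(w)+\eta\max_iH(e_i)$.

Consider the set

$$S=\{w\in\Delta_d:\ h(z,\cdot)\le h_w\text{ on }Y\text{ for some }z\in Z\}.$$

It contains $e_1,\dots,e_d$, it has order $m$ by (6), and $H\ge\mu$ on it. Let $K'=\{w\in\Delta_d:H(w)\le\mu-\varepsilon\}$. We claim that $\{1,\dots,d\}$ is covered by at most $m$ nonempty sets $I_j$ such that

$$H>\mu-\varepsilon\quad\text{on }\operatorname{conv}\{e_i:i\in I_j\}. \tag{7}$$

If $K'=\emptyset$, one set suffices. Otherwise $K'$ is compact and convex, and has positive distance from $S$ by the continuity of $H$. Apply Theorem 3.1 to a small open convex neighbourhood of $K'$, and take the nonempty sets among $I_j=\{i:\ell_j(e_i)\ge0\}$. They cover all indices, and the convex hulls in (7) miss $K'$. This proves the claim.

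For finitely many concave upper semicontinuous functions on $Y$, the classical minimax theorem (Fan, Ref. 19) states that

$$\max_{y\in Y}\min_{i\in I_j}h(z_i,y)=\min\{H(w):w\in\operatorname{conv}\{e_i:i\in I_j\}\}.$$

By (7) there is $y_j\in Y$ with $h(z_i,y_j)\ge\mu-\varepsilon$ for all $i\in I_j$. These points, repeated if necessary, give the required $m$-tuple. $\square$

**3.4. Strong duality for the three dual problems.** The Ramsey number $R(a_1,\dots,a_l)$ is the least $M$ such that every colouring of the edges of the complete graph on $M$ vertices with colours $1,\dots,l$ contains, for some $c$, a clique of size $a_c$ in colour $c$. We recall from Ref. 20 that

$$R(2,a)=a,\quad R(3,3)=6,\quad R(4,4)=18,\quad R(3,3,3)=17,\quad R(r+1,s+1)\le\binom{r+s}{r}.$$

**Theorem 3.3.** Let $f$ have order $r$ and let $g$ have order $s$ on $X$, with the same weight $\alpha$. Put $N=R(r+1,s+1)-1$, and let $\bullet$ stand for any of $L$, $F$, $FL$.

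(i) For every $\kappa\ge0$, the objective of $(D^N_\bullet)$ attains its maximum over multipliers $p_j,q_j$ of norm at most $\kappa$, and this maximum is $\pi_\bullet(\kappa)$.

(ii) For every $m\ge N$ we have $v(D_\bullet^m)=v(D_\bullet^N)=\sup_\kappa\pi_\bullet(\kappa)$.

(iii) The problem $(D^N_\bullet)$ has an optimal solution with value $v(P)$ if and only if $\pi_\bullet(\kappa)=v(P)$ for some $\kappa$.

**Proof.** Put

$$h\big((x,y),(p,q)\big)=f(y)+p^T(x-y)+q^Tg(x),\qquad Y=\{(p,q):|p|\le\kappa,\ q\in C^*,\ |q|\le\kappa\}.$$

The set $Z$ depends on the dual:

- for $FL$, take $Z=X\times\operatorname{dom}f$;
- for $L$, take $Z=\{(x,x):x\in X\cap\operatorname{dom}f\}$;
- for $F$, take $Z=G\times\operatorname{dom}f$ and restrict $Y$ to $q=0$.

Consider $N+1$ points $(x_i,y_i)$ of $Z$. Colour the pair $ij$ blue if $y_i$ and $y_j$ are linked for $f$, and red otherwise. There is no red clique of size $r+1$, so there is a blue clique of size $s+1$. In it, some $x_i$ and $x_j$ are linked for $g$.

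In each of the three cases, the combinations of $(x_i,y_i)$ and $(x_j,y_j)$ with weights $\alpha$ and $1-\alpha$ belong to $Z$. They satisfy (6), because $q\in C^*$. Thus Theorem 3.2 applies with $m=N$. By (1) its left-hand side is $\pi_\bullet(\kappa)$, which proves (i).

Statements (ii) and (iii) follow from (i) and the observation after (1). $\square$

The next theorem gives conditions on the data under which the gap vanishes.

**Theorem 3.4.** Let $f$, $g$ and $N$ be as in Theorem 3.3.

(i) Suppose that $X$ is compact, $\operatorname{epi}_C(g;X)$ is closed, and $f$ is lower semicontinuous and bounded below. Then

$$v(P)=v(D_L^N)=v(D_F^N)=v(D_{FL}^N).$$

(ii) Suppose only that $f$ is bounded below on $X$ and that $e\in\operatorname{int}C$. Let $(P_t)$ be the problem obtained on replacing $g$ by $g-te$. For almost every $t>0$, the $N$-fold Lagrange dual of $(P_t)$ has an optimal solution with value $v(P_t)$.

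**Proof.** (i) For $\kappa=1,2,\dots$ choose $x_\kappa\in X$ and $y_\kappa$ that attain $\pi_{FL}(\kappa)$ up to $1/\kappa$. Since $f$ is bounded below and $\pi_{FL}(\kappa)\le v(P)<+\infty$, we have $|x_\kappa-y_\kappa|\to0$ and $g(x_\kappa)\le_Cu_\kappa$ with $u_\kappa\to0$.

Along a subsequence, $x_\kappa$ converges to some $\bar x$. The closedness of the epigraph gives $\bar x\in G$. Along this subsequence,

$$v(P)\le f(\bar x)\le\liminf f(y_\kappa)\le\sup_\kappa\pi_{FL}(\kappa)=v(D_{FL}^N).$$

Proposition 2.1 yields the remaining equalities.

(ii) The function $\psi(t)=v(P_t)$ is finite, nonincreasing and bounded below on $[0,\infty)$. It is therefore differentiable almost everywhere. At a point $t$ of differentiability there is $\lambda\ge0$ such that $\psi(t+\tau)\ge\psi(t)-\lambda\tau$ for all $\tau\ge0$.

Choose $c>0$ with $u\le_Cc|u|e$ for all $u\in\mathbb R^k$. For $x\in X$ put $\delta=\operatorname{dist}(g(x)-te,-C)$. Then $g(x)\le_C(t+c\delta)e$, and so $f(x)\ge\psi(t)-\lambda c\delta$. Hence the penalty value $\pi_L(\lambda c)$ of $(P_t)$ equals $\psi(t)$. Since $g-te$ has order $s$, Theorem 3.3(iii) applies. $\square$

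**Remark 3.2.** For $r=s=1$ we have $N=1$, as in Ref. 1. For convex functions and $d$ integer variables, $r=1$ and $s=2^d$ give the count $2^d$ of Ref. 7. The number $N$ depends on neither $n$ nor $k$. In fact, Theorem 3.3 and its proof remain valid with normed spaces in place of $\mathbb R^n$ and $\mathbb R^k$, since $Y$ is then weak\* compact.

## 4. The number of multipliers

**4.1. A configuration that needs many multipliers.** In this section the variable of (P) is a pair $(\xi,z)\in\mathbb R^d\times\mathbb R^N$, and $C=\mathbb R^N_+$.

**Lemma 4.1.** Suppose that there are points $\xi^1,\dots,\xi^N$ such that, for each $i$ and all $z\in[-1,1]^N$,

$$(\xi^i,z)\in X,\qquad f(\xi^i,z)=\max_lz_l,\qquad g(\xi^i,z)=a^i-z,$$

where $a^i_i=1$ and $a^i_l\le-1$ for $l\ne i$. Then, for every $m<N$, all three $m$-fold duals have value at most $0$.

**Proof.** Let $q_1,\dots,q_m\ge0$. Each $q_j$ has at most one coordinate exceeding half the sum of its coordinates. As $m<N$, some index $i$ is not such a coordinate for any $j$. Then $q_j^Ta^i\le0$ for all $j$, and the point $(\xi^i,0)$ shows that $v(D_L^m)\le0$.

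Now let $p_1,\dots,p_m$ be multipliers for $(D_F^m)$. As $m<N$, there is $w\in\mathbb R^N\setminus\{0\}$ with $p_j^T(0,w)=0$ for all $j$. After scaling, and a change of sign if needed, $w_i=1=\max_l|w_l|$ for some $i$. Then $a^i\le w$, so $x=(\xi^i,w)$ belongs to $G$. With $y=(\xi^i,0)$ we have $f(y)=0$ and $p_j^T(x-y)=0$ for all $j$. Hence $v(D_F^m)\le0$.

The bound for $(D_{FL}^m)$ follows from Proposition 2.1. $\square$

**4.2. The exact number for the Lagrange dual.** We first turn an extremal Ramsey colouring into sets of small order.

**Lemma 4.2.** Let $m_1,\dots,m_l\ge1$ and $N=R(m_1+1,\dots,m_l+1)-1$. There are sets $S_1,\dots,S_l\subseteq\Delta_N$ such that $S_c$ has order $m_c$ for every weight $\alpha$, and

$$S_1\cap\dots\cap S_l=\{e_1,\dots,e_N\}.$$

**Proof.** Colour the edges of the complete graph on $\{1,\dots,N\}$ so that no colour $c$ contains a clique of size $m_c+1$. The *label* of a point $\xi\in\Delta_N$ is the smallest index in its support. If $\xi$ is not a vertex, its *leading edge* consists of the two smallest indices in its support.

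Let $S_c$ consist of all vertices and of all points whose leading edge does not have colour $c$. A point other than a vertex is missing from one of these sets, so their intersection is as claimed.

Let $\xi,\xi'\in S_c$ have labels $i\le i'$, and suppose that $i=i'$ or that the edge $ii'$ does not have colour $c$. The support of a point strictly between $\xi$ and $\xi'$ is the union of their supports. If this point is not a vertex, its leading edge is one of the following:

- the leading edge of $\xi$;
- the edge $ii'$, when $i<i'$;
- the leading edge of $\xi'$, when $i=i'$.

None of these has colour $c$. So the whole segment from $\xi$ to $\xi'$ lies in $S_c$.

Among any $m_c+1$ points of $S_c$, either two labels coincide, or the labels are distinct and do not form a clique of colour $c$. In both cases two of the points are linked. $\square$

**Theorem 4.1.** Let $r,s\ge1$, $\alpha\in(0,1)$ and $N=R(r+1,s+1)-1$. There is a problem (P) in which $f$ has order $r$, the function $g$ is affine and has order $s$ on a bounded set $X$, and some point of $X\cap\operatorname{dom}f$ satisfies $g\in-\operatorname{int}C$, such that

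$$v(P)=v(D_L^N)=1,\qquad v(D_L^m)\le0\quad\text{for all }m<N.$$

If $\min(r,s)=1$, the same statements hold for the Fenchel and Fenchel-Lagrange duals.

**Proof.** Let $A,B\subseteq\Delta_N$ be the sets of orders $r$ and $s$ given by Lemma 4.2, and let $Q=[-2,2]^N$. Define

$$X=B\times Q,\qquad g(\xi,z)=2\xi-\mathbf 1-z,\qquad f(\xi,z)=\begin{cases}\max_lz_l,&(\xi,z)\in A\times Q,\\+\infty,&\text{otherwise.}\end{cases}$$

Each of the two epigraphs is the intersection of a convex set with the product of $A$, respectively $B$, and a Euclidean space. Hence $f$ has order $r$ and $g$ has order $s$ on $X$.

We have $X\cap\operatorname{dom}f=\{e_1,\dots,e_N\}\times Q$. The point $(e_1,2\cdot\mathbf 1)$ is strictly feasible, and $(e_1,\mathbf 1)$ is feasible with value 1. The multipliers $q_j=e_j$, $j=1,\dots,N$, give

$$f(e_i,z)+\max_jg_j(e_i,z)\ge z_i+(1-z_i)=1.$$

Thus $v(P)=v(D_L^N)=1$. The bound for $m<N$, for all three duals, is Lemma 4.1 with $\xi^i=e_i$.

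If $\min(r,s)=1$, only one colour occurs. One of the sets $A,B$ is then $\Delta_N$ and the other is its vertex set. Both are closed, and Theorem 3.4(i) gives $v(D_F^N)=v(D_{FL}^N)=1$. $\square$

**Remark 4.1.** Suppose that $f$ is convex, $g$ is convex with respect to $C$, and $X$ is an intersection of sets of orders $m_1,\dots,m_l$ with a common weight. Colour each pair that is unlinked in $X$ by a set in which it is unlinked. This shows that $X$ has order $N=R(m_1+1,\dots,m_l+1)-1$, so Theorem 3.3 applies with $N$ multipliers.

Lemmas 4.1 and 4.2, with $X=\bigcap_c(S_c\times Q)$, $f=\max_l z_l$ on $\mathbb R^N\times Q$ and $g$ as above, show that none of the three duals can do with fewer. For one, two and three sets of order 2 the exact numbers are $2$, $5$ and $16$.

**4.3. Closed data.** In general the sets of Lemma 4.2 are not closed. We now show that exponential growth persists for closed data with $\operatorname{dom}f=X$.

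For a prime $N$ and $E\subseteq\mathbb Z/N\mathbb Z$, the Cayley sum graph of $E$ joins distinct residues $a,b$ when $a+b\in E$. Green and Morris (Ref. 21) proved that, for a uniformly random $E$ and with probability tending to one as $N\to\infty$, this graph has no clique or independent set of size greater than $(2+o(1))\log_2N$.

**Theorem 4.2.** Let $\alpha=1/2$. For every sufficiently large $r$ there is a problem (P) with the following properties. The set $X=\operatorname{dom}f$ is a polytope, $f$ and $g$ have order $r$, the hypotheses of Theorem 3.4(i) hold, and there is a strictly feasible point. Moreover $v(P)=1$, while all three $m$-fold duals have value at most $0$ for every $m<2^{r/5}$.

**Proof.** Take a prime $N$ between $2^{r/5}$ and $2^{r/5+1}$. For large $r$ there is a set $E$ whose Cayley sum graph has no clique or independent set of size greater than $\omega:=\lfloor\frac94\log_2N\rfloor$, and we have $2\omega+1\le r$.

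Put $\xi^i=(2i,i^2)$ and $V=\{\xi^1,\dots,\xi^N\}$. Define the closed sets

$$A=V\cup\{\xi\in\mathbb Z\times\mathbb R:\ \xi_1\bmod N\in E\},\qquad B=V\cup\{\xi\in\mathbb Z\times\mathbb R:\ \xi_1\bmod N\notin E\}.$$

Then $A\cap B=V$.

We claim that $A$ has order $2\omega$. Consider pairwise unlinked points of $A$ whose first coordinates have the same parity. The midpoint of any two of them has an integer first coordinate, whose residue must lie outside $E$.

Suppose that two of these points had first coordinates with the same residue. As $N$ is odd, their midpoint would have this residue too, so the residue would lie outside $E$. Both points would then belong to $V$. This is impossible, because the points of $V$ have distinct residues.

Hence the residues are distinct, and their halves in $\mathbb Z/N\mathbb Z$ form an independent set. There are therefore at most $\omega$ such points of each parity, which proves the claim. The same argument with cliques shows that $B$ has order $2\omega$.

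Let $a:\mathbb R^2\to\mathbb R^N$ be the affine map with components $a_l(\xi)=1+2(l\xi_1-\xi_2-l^2)$, so that

$$a_l(\xi^i)=1-2(l-i)^2.$$

Put $X=\operatorname{conv}V\times[-2,2]^N$, and choose $M\ge3$ with $a_1+M>2$ on $\operatorname{conv}V$. Let $\chi_A$ equal $0$ on $A$ and $M$ elsewhere, and define $\chi_B$ in the same way. Set

$$f(\xi,z)=\max_lz_l+\chi_A(\xi)\ \text{ on }X,\qquad g(\xi,z)=a(\xi)-z+\chi_B(\xi)\mathbf 1,$$

with $f=+\infty$ outside $X$. The function $f$ and the components of $g$ are lower semicontinuous, so the hypotheses of Theorem 3.4(i) hold. The point $(\xi^1,2\cdot\mathbf 1)$ is strictly feasible.

Take $2\omega+2$ points of $X$. If two of them have $\xi\notin A$, these two are linked for $f$. Otherwise at least $2\omega+1$ of them have $\xi\in A$. Two of these $\xi$-components are linked in $A$, and the corresponding points are linked for $f$. So $f$ has order $2\omega+1\le r$. The same argument with $B$ applies to $g$.

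By the choice of $M$, every feasible point has $\xi\in B$. If $\xi\notin A$, then $f\ge M-2\ge1$. If $\xi\in A$, then $\xi=\xi^i$ for some $i$, and feasibility gives $f\ge z_i\ge1$. The value 1 is attained at $(\xi^1,\mathbf 1)$, so $v(P)=1$. Lemma 4.1 completes the proof. $\square$

## 5. Conclusions

Near convexity weakens convexity by fixing the weight. We have shown that the requirement on all pairs of points can be weakened as well, at the price of finitely many multipliers. If one pair among any $m+1$ points satisfies the convexity condition, then $m$ hyperplanes suffice for separation and $m$ strategies suffice in the minimax theorem. This holds even though the set may need arbitrarily many convex pieces.

When the objective and the constraints have separate orders $r$ and $s$ with a common weight, $R(r+1,s+1)-1$ multipliers make each of the three duals as strong as the corresponding norm penalty. For the Lagrange dual this is the exact worst-case number.

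Some questions remain open. For $r,s\ge2$ we have not determined the exact number for the Fenchel and Fenchel-Lagrange duals, nor for the Lagrange dual when the data are closed or $\operatorname{dom}f=X$. In these cases, for $\alpha=1/2$ and large $r=s$, we know only that it lies between $2^{r/5}$ and $4^r$. It would also be interesting to know whether closed data admit a bound polynomial in $r$ and $s$ when linked points are required to be joined by whole segments.
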